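\documentclass[12pt]{amsart}
\usepackage{times,amssymb}
\usepackage{hyperref}

\parskip=\smallskipamount

\newtheorem*{Thm*}{Theorem}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}

\theoremstyle{definition}
\newtheorem{Defn}[Thm]{Definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title[Reordered Lie--Trotter products]{A local limit theorem for reordered Lie--Trotter products, \\ and a threshold for the second-order barrier}
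\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multiply $n$ copies of $e^{A/n}$ and $n$ copies of $e^{B/n}$ in a uniformly random order, where $A$ and $B$ are non-commuting matrices. If $A+B$ is diagonalizable, we prove a local limit theorem for the product at every polynomially small scale. For Hermitian pairs, skew-Hermitian pairs, and almost all other pairs, it holds down to the scale $\exp(-n^\gamma)$ for any $\gamma<1/7$. For unitary evolution it follows that the error of the best ordering, which is of order $n^{-2}$ for short times, is at most $\exp(-n^\gamma)$ after a finite critical time. This transition is sharp for generic pairs and orderings of small height. For $2\times2$ matrices it is sharp without either restriction.
\end{abstract}

\maketitle

\section{Introduction.}

How well a product of exponentials approximates the exponential of the sum depends on the order of its factors. Let $A,B\in M_d(\mathbb C)$, and let $\mc W_n$ be the set of words made of $n$ letters $A$ and $n$ letters $B$. For a word $w$ with letters $w[1],w[2],\ldots$, put
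\[
F(w)=e^{w[1]/n}e^{w[2]/n}\cdots.
\]
We call $\norm{F(w)-e^{A+B}}$ the \emph{error} of $w\in\mc W_n$. The Lie--Trotter word $ABAB\ldots$ has error $O(1/n)$, and the word $ABBAABBA\ldots$ has error $O(1/n^2)$. By the barrier theorem of Sheng and Suzuki \cite{Sheng,Suzuki}, no splitting formula with positive steps has order higher than two for all matrices. Anshelevich and Pritchett considered a typical word instead.

\begin{Thm*}[\cite{AP}]
The fraction of words in $\mc W_n$ with error less than $\sqrt{(\ln n)/n}$ tends to $1$.
\end{Thm*}

In this article we ask how the products are distributed inside this ball, and how close to its center the best one comes. The products spread by different amounts in different directions, so we first need a suitable normalization. We use the inner product $\ip xy=\operatorname{Re}\tr x^*y$, with norm $|x|$, and write $\ad_x y=[x,y]$ and $\Ad(g)y=gyg^{-1}$.

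\begin{Defn}
Let $H=A+B$, $V=A-B$ and $J=[V,H]=2[A,B]$. Let $\fs_k$ be the real span of all matrices obtained from $J$ by applying $\ad_H$ any number of times and $\ad_V$ at most $k-1$ times, in any order. These spaces increase to the derived algebra $\fd$ of the real Lie algebra generated by $A$ and $B$. Let $r$ be the first index with $\fs_r=\fd$. With $\fs_0=0$, put
\[
\fm_k=\fs_k\ominus\fs_{k-1},\qquad \nu=\dim\fd,\qquad Q=\sum_k k\dim\fm_k.
\]
Denote by $\delta_\rho$ the operator on $\fd$ which multiplies $\fm_k$ by $\rho^k$.
\end{Defn}

The \emph{height} of $w\in\mc W_n$ is $\frac1{2n}$ times the largest absolute difference between the numbers of $A$'s and $B$'s in an initial segment of $w$. Give $\mc W_n$ the uniform probability. The reflection principle, as in \cite{AP}, shows that
\begin{equation}
\label{Eq:Height}
\Pb(\text{height}\geq t)\leq 2e^{-2nt^2}.
\end{equation}
If the height is at most a certain constant $\beta_0>0$, then by Lemma~\ref{Lemma:Log} below
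\[
X_n(w)=\delta_{\sqrt{2n}}\log\bigl(F(w)e^{-(A+B)}\bigr)
\]
is a well-defined element of $\fd$. For the remaining, exponentially rare, words we set $X_n(w)=0$.

\begin{Thm}
\label{Thm:LLT}
Suppose that $AB\neq BA$ and that $A+B$ is diagonalizable. Then $X_n$ converges in distribution to a law with a smooth bounded density $p$ on $\fd$. Let $\eps_n\to0$, and assume one of the following:
\begin{enumerate}
\item[(a)] $\eps_n\geq n^{-K}$ for some fixed $K$;
\item[(b)] $\eps_n\geq\exp(-n^\gamma)$ for some $\gamma<1/7$, and $[\fd,\fd]=\fd$.
\end{enumerate}
Then, uniformly over bounded convex sets $\Omega\subset\fd$ containing a ball of radius $\eps_n$,
\begin{equation}
\label{Eq:LLT}
\Pb(X_n\in\Omega)=\int_\Omega p+o(\vol\Omega).
\end{equation}
If in addition $\eps_n=o(n^{-r/2})$, then the fraction of words with error at most $\eps_n$ is
\begin{equation}
\label{Eq:Count}
\bigl(\kappa\,p(0)+o(1)\bigr)(2n)^{Q/2}\eps_n^\nu,\qquad \kappa=\vol\{x\in\fd:\norm{xe^H}\leq1\}.
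\end{equation}
\end{Thm}

No arithmetic condition is imposed on the entries. If $A$ and $B$ are both Hermitian or both skew-Hermitian, the Lie algebra they generate is closed under adjoints, and so is reductive. Thus $[\fd,\fd]=\fd$ for all such pairs. This also holds for almost every complex pair: then $\fs_1$ consists of all matrices with zero diagonal in an eigenbasis of $H$, and $\fd=\mathfrak{sl}_d(\mathbb C)$. Diagonalizability cannot simply be dropped. For the matrix units $A=E_{12}$, $B=E_{23}$, the values of $X_n$ lie in a lattice with spacing of order $n^{-3/2}$.

By \eqref{Eq:Count}, extremely accurate words exist whenever $p(0)>0$. For unitary evolution, whether this happens depends on the time. Call a pair of Hermitian matrices $H_1,H_2$ \emph{non-resonant} if the $d^2-d$ differences $\lambda_j-\lambda_k$, $j\neq k$, of eigenvalues of $H_1+H_2$ are distinct, and no off-diagonal entry of $H_1$ vanishes in the corresponding eigenbasis. Such pairs form an open set of full measure. For them $r=2$, $\nu=d^2-1$ and $Q=d^2+d-2$.

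\begin{Thm}
\label{Thm:Threshold}
Let $H_1,H_2$ be non-commuting Hermitian matrices, and let $\omega$ be the distance between the extreme eigenvalues of $H_1+H_2$. For $T>0$, take $A=-iTH_1$ and $B=-iTH_2$. There is a finite $T_*\geq2\pi/\omega$ with the following properties.
\begin{enumerate}
\item[(a)] If $T<2\pi/\omega$, the smallest error of a word in $\mc W_n$ lies between two positive multiples of $n^{-2}$.
\item[(b)] If $T>T_*$, then $p(0)>0$. For each $0<\gamma<1/7$ and all large $n$, some word of height at most $n^{-1/3}$ has error at most $\exp(-n^\gamma)$.
\item[(c)] If the pair is non-resonant and $T<T_*$, there is $c>0$ such that every word in $\mc W_n$ of height at most $c$ has error at least $cn^{-2}$.
\item[(d)] If $d=2$, then $T_*=2\pi/\omega$.
\end{enumerate}
\end{Thm}

\begin{Example}
For the Pauli matrices $H_1=\sigma_x$ and $H_2=\sigma_z$ we get $T_*=\pi/\sqrt2$. Before this time, no ordering improves on the rate $n^{-2}$. After it, for every $k>1$, the words with error at most $n^{-k}$ make up a fraction of order $n^{2-3k}$ of $\mc W_n$.
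\end{Example}

The accurate words depend on the matrices, so there is no conflict with the theorem of Sheng and Suzuki. We count these words, but do not give an efficient way to find them.

Upper bounds on the error of random products were obtained in \cite{AP,AN,CHKT}, and the effect of ordering the terms of a local Hamiltonian is studied in \cite{Liu}. Local limit theorems for a fixed walk on a nilpotent group appear in \cite{DH,BB}; the use of block exchanges to estimate a Fourier transform comes from Diaconis and Hough \cite{DH}. For a fixed walk on a compact semisimple group, stretched exponential scales were reached by Dolgopyat \cite{Dolgopyat} and Varj\'u \cite{Varju}. Section~\ref{Sec:High} adapts their method, based on the Solovay--Kitaev recursion \cite{KSV}, to $2n$ steps of size $1/n$. Spectral gaps for suitably chosen generators near the identity, with algebraic entries, are proved in \cite{BISG}.

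The spaces $\fs_k$ come from control theory \cite{Sussmann}. So does the quadratic obstruction behind parts (a) and (c) \cite{BMarbach}, whose relation to order barriers is explained in \cite{BLM}. It is known that such an obstruction can disappear for large times when the controls vary continuously \cite{BMorancey}. Here only finitely many controls are available for each $n$, and Theorem~\ref{Thm:LLT} is what allows us to pass to them.

\section{Paths and scales.}

Throughout, $N=2n$, $h=N^{-1/2}$ and $J\neq0$. Constants never depend on $n$ or on the word. By the Jacobi identity, $[\fs_j,\fs_k]\subset\fs_{j+k}$. Therefore the operations
\[
[x,y]_\rho=\delta_\rho^{-1}[\delta_\rho x,\delta_\rho y],\qquad
D_\rho=\delta_\rho^{-1}\ad_H\delta_\rho,\qquad
E_\rho=\rho\,\delta_\rho^{-1}\ad_V\delta_\rho
\]
on $\fd$ are polynomial in $\rho$. At $\rho=0$ we obtain a graded nilpotent Lie algebra with derivations $D_0$ and $E_0$. In the norm $|x|_\rho=|\delta_\rho^{-1}x|$, uniformly for $0<\rho\leq1$,
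\begin{equation}
\label{Eq:Norms}
|[x,y]|_\rho\leq C|x|_\rho|y|_\rho,\quad |[H,x]|_\rho\leq C|x|_\rho,\quad |[V,x]|_\rho\leq C\rho^{-1}|x|_\rho.
\end{equation}
Also, $|x|_\rho\leq|x|_h\leq(\rho/h)^r|x|_\rho$ for $\rho\geq h$.

\begin{Defn}
Let $u$ be any word of length $\ell\leq N$, and let $\tau=\ell/N$. Its \emph{path} $U:[0,\tau]\to\mathbb R$ starts at $0$, and has slope $1$ or $-1$ on the $j$'th interval of length $1/N$ according to whether $u[j]$ is $A$ or $B$. Denote by $S(u)$ the number of $A$'s in $u$ minus the number of $B$'s. The word is \emph{balanced} if $S(u)=0$.
\end{Defn}

The height of a word in $\mc W_n$ is $\norm U_\infty$. We have $F(u)=g(\tau)$, where $g'=g(H+U'V)$ and $g(0)=I$. For any piecewise linear $U$ starting at $0$, differentiation shows that
\begin{equation}
\label{Eq:Factor}
g(t)=z(t)\,e^{tH}e^{U(t)V},
\end{equation}
where
\begin{equation}
\label{Eq:z}
z'=zY,\quad z(0)=I,\quad Y(t)=e^{t\ad_H}\sum_{j\geq1}\frac{U(t)^j}{j!}\ad_V^{j-1}J.
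\end{equation}
Equation \eqref{Eq:z} makes sense for every bounded measurable $U$.

\begin{Lemma}
\label{Lemma:Log}
There is $\beta_0>0$ such that if $\tau,\rho\leq1$, $\beta\leq\beta_0$ and $\norm U_\infty\leq\beta\rho$, then $x=\log z(\tau)$ belongs to $\fd$, and
\[
|x|_\rho\leq C\tau\beta,\qquad \Bigl|x-J\int_0^\tau U\Bigr|_\rho\leq C\tau\beta(\tau+\beta).
\]
\end{Lemma}

\begin{proof}
By \eqref{Eq:Norms}, $|Y|_\rho\leq C\beta$ and $|Y-UJ|_\rho\leq C\beta(\tau+\beta)$. The logarithm of $z$ solves
\begin{equation}
\label{Eq:x}
x'=\frac{\ad_x}{1-e^{-\ad_x}}\,Y,
\end{equation}
which is an equation in $\fd$. While $|x|_\rho$ is small, the right-hand side differs from $Y$ by $O(|x|_\rho|Y|_\rho)$. Integrating gives both estimates.
\end{proof}

Let $\mc N$ be the simply connected group with Lie algebra $(\fd,[\cdot,\cdot]_0)$, identified with $\fd$ by the exponential map. Write $C_0[0,T]$ for the continuous real functions vanishing at $0$ and $T$. For $b\in C_0[0,T]$, let $\Phi_T(b)=z_0(T)$, where $z_0$ starts at the identity of $\mc N$ and solves
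\begin{equation}
\label{Eq:Phi}
z_0'=z_0\,e^{tD_0}\sum_{j\geq1}\frac{b(t)^j}{j!}E_0^{j-1}J.
\end{equation}
Because of the grading, $\Phi_T$ is a continuous polynomial map.

\begin{Prop}
\label{Prop:CLT}
$X_n$ converges in distribution to $\Phi_1(\mathbf b)$, where $\mathbf b$ is the Brownian bridge.
\end{Prop}

\begin{proof}
Put $U=hb$, and rewrite \eqref{Eq:x} as an equation for $\delta_h^{-1}x$. It is the logarithmic form of \eqref{Eq:Phi}, with the subscript $0$ on the bracket and the derivations replaced by $h$. By continuous dependence on parameters, $\delta_h^{-1}x(1)\to\Phi_1(b_\infty)$ whenever $h\to0$ and $b\to b_\infty$ uniformly. For a random word in $\mc W_n$, the path $U/h$ converges in distribution to $\mathbf b$ \cite{Liggett}.
\end{proof}

To turn this into a local theorem, we will show that the Fourier transform of $X_n$ decays rapidly over a very long range of frequencies.

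\section{Swapping blocks.}

In this section $H$ is diagonalizable. Then $\ad_H$ is injective on its range, and so is invertible on $\fs_1$. Put $J_k=\ad_H^{k-1}J$. For each $k\geq1$, the vectors $J_{k+1},J_{k+2},\ldots$ span $\fs_1$. Products of $D_0$'s and $E_0$'s with $j-1$ factors $E_0$, applied to $J$, span $\fm_j$. So for each $k\geq 1$ there is a $q$ such that
\begin{equation}
\label{Eq:Span}
\fd=\operatorname{span}\bigl\{L_1\cdots L_jJ_k:\ 1\leq j\leq q,\ L_i\in\{D_0,E_0\}\bigr\}.
\end{equation}

Call a word of length $\ell$ \emph{tame} if $|S|\leq C_0\sqrt\ell$ on all its initial segments. Fix a large $C_0$. For independent fair letters, each of the following events has probability bounded below, uniformly in $\ell\geq1$.
\begin{enumerate}
\item[(I)] The first two blocks $u,v$ of length $\ell$ are tame, and $|S(u)-S(v)|\geq\sqrt\ell$.
\item[(II)] The shortest balanced initial segment of length at least $\ell$ is tame and has length at most $2\ell$.
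\end{enumerate}
This follows from the central limit theorem, the arcsine law, and Kolmogorov's maximal inequality. We will also use that the law of the first $n$ letters of a word in $\mc W_n$ is at most a constant times the fair law, because $2^n\binom nj\leq C\binom{2n}n$.

For a tame word with small $\tau$, Lemma~\ref{Lemma:Log} applies with $\rho=h$ and $\beta=C_0\sqrt\tau$. Together with \eqref{Eq:Factor} it gives
\begin{equation}
\label{Eq:Ad}
\delta_h^{-1}\Ad(F(u))\delta_h=
\begin{cases}
1+hS(u)E_h+O(\tau)&\text{in general},\\
1+\tau D_h+O(\tau^{3/2})&\text{if $u$ is balanced}.
\end{cases}
\end{equation}
If $u'$ is a rearrangement of $u$, define the \emph{displacement}
\[
\Delta(u,u')=\delta_h^{-1}\log\bigl(F(u')F(u)^{-1}\bigr).
\]
Small displacements are supplied by the Thue--Morse words
\[
u_0=A,\quad v_0=B,\quad u_{k+1}=u_kv_k,\quad v_{k+1}=v_ku_k.
\]

\begin{Lemma}
\label{Lemma:Swaps}
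There are constants $a_k\neq0$ such that the following hold for fixed $k\geq1$ and small $\tau$ and $h$.
\begin{enumerate}
\item[(a)] If $u,v$ are tame words of length $\tau N$, then
\[
\Delta(vu,uv)=h\tau\bigl(S(u)-S(v)\bigr)J+O(\tau^2).
\]
\item[(b)] $\Delta(v_k,u_k)=a_kN^{-k-1/2}\bigl(J_k+O(h)\bigr)$.
\item[(c)] If $m$ is tame and balanced, and $v_km$ has length $\tau N$, then
\[
\Delta(v_kmu_k,u_kmv_k)=-a_k\tau N^{-k-1/2}\bigl(J_{k+1}+O(\sqrt\tau)\bigr).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
The integrals of the paths of $uv$ and $vu$ differ by $\tau(S(u)-S(v))/N$. So (a) follows from \eqref{Eq:Factor} and Lemma~\ref{Lemma:Log}. It contains the case $k=1$ of (b). If $F(u_k)=e^yF(v_k)$, then
\[
F(u_kmv_k)F(v_kmu_k)^{-1}=e^y\,e^{-\Ad(F(v_km))y}.
\]
In the norm $|\cdot|_h$, $\log(e^ye^{-y+y'})=y'+O(|y|_h|y'|_h)$. Hence (b) and \eqref{Eq:Ad} imply (c). Finally, (c) with $m$ empty is (b) for $k+1$.
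\end{proof}

A displacement made at time $t$ inside a word $w$ gets multiplied by
\[
R_t=\delta_h^{-1}\Ad(g(t))\delta_h.
\]
The next lemma says that this produces all directions. Its proof is an elementary form of the pathwise Norris lemma of \cite{HP}. We write $\osc$ for maximum minus minimum.

\begin{Lemma}
\label{Lemma:Spread}
Fix $k\geq1$. There is a constant $C_1$ such that, for large $P$ with $P^{C_1}\leq N$, the following hold outside a subset of $\mc W_n$ whose probability is $O(P^{-K})$ for every $K$:
\[
\norm U_\infty\leq Ph,\qquad \norm{R_t}\leq P^{C_1},\qquad \norm{R_t-R_s}\leq P^{C_1}|t-s|^{1/3},
\]
and, for all linear functionals $\eta$ on $\fd$,
\[
\osc_{0\leq t\leq1/2}\eta(R_tJ_k)\geq P^{-C_1}|\eta|.
\]
\end{Lemma}

\begin{proof}
By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, the $j$'th absolute moment of $(U(t)-U(s))/h$ is at most $C_j|t-s|^{j/2}$. By Kolmogorov's continuity criterion we may therefore assume that $|U(t)-U(s)|\leq Ph|t-s|^{1/3}$ for all $s,t$.

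Lemma~\ref{Lemma:Log} and \eqref{Eq:Factor} show that $\Ad(g(t))$ is bounded in the norm $|\cdot|_\rho$ with $\rho=P^2h$. So $\norm{R_t}\leq CP^{2r}$. If $P|t-s|^{1/3}\leq\beta_0$, the same argument on $[s,t]$ with $\rho=h$ gives $R_s^{-1}R_t=1+O(P|t-s|^{1/3})$. Thus $P_1=P^{2r+2}$ bounds both the norm and the H\"older constant of $R$.

Take $q$ from \eqref{Eq:Span}, and put $\tau_i=P_1^{-20^i}$ for $0\leq i\leq q$. Choose $C_1$ so that $P^{-C_1}\leq\tau_q^2$. For each $i\geq1$, cut the first half of the word into blocks of length $2\ell$, where $\ell=\lceil\tau_iN\rceil$. Except with probability $O(\tau_i^{-1}\exp(-c\tau_i^{-1/2}))$, every subinterval of $[0,1/2]$ of length $\sqrt{\tau_i}$ contains a block satisfying (I) and a block satisfying (II). Assume this too.

Let $|\eta|=1$, and suppose that $\osc\eta(R_tx)=O(\tau_i^2)$ for some bounded $x$. In a block of type (I), one of the halves has $h|S|\geq\sqrt{\tau_i}/2$. By \eqref{Eq:Ad}, $\eta(R_sE_hx)=O(P_1\sqrt{\tau_i})$ at its starting time $s$. In the same way, $\eta(R_sD_hx)=O(P_1\sqrt{\tau_i})$ at the start of a block of type (II). The H\"older bound now gives, for all $t\leq1/2$,
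\[
|\eta(R_tD_hx)|+|\eta(R_tE_hx)|=O(P_1\tau_i^{1/6})=O(\tau_{i-1}^2).
\]
If $\osc\eta(R_tJ_k)\leq\tau_q^2$, we may apply this $q$ times and set $t=0$. Then $\eta$ is $O(\tau_0^2+h)$ on all the vectors in \eqref{Eq:Span}, which is impossible for large $P$.
\end{proof}

\begin{Prop}
\label{Prop:Low}
If $H$ is diagonalizable, then for any $K_0,K\geq1$,
\[
\bigl|\Ex\,e^{i\xi(X_n)}\bigr|\leq C|\xi|^{-K}\qquad\text{whenever }|\xi|\leq N^{K_0}.
\]
\end{Prop}

\begin{proof}
We may assume that $\Lambda=|\xi|$, and hence $N$, is large. Put
\[
M=\lceil\Lambda^{1/(100K_0)}\rceil,\qquad \sigma=\Lambda^{-1}M^{-1/10},\qquad P=M^\eps.
\]
The exponents of $P$ below do not depend on $\eps$. We take $\eps>0$ so small that all these powers of $P$ lie between $M^{-1/100}$ and $M^{1/100}$.

\emph{The swaps.} We choose an involution on words of a certain length. It fixes all words other than those described.

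Case 1: $\sigma\geq N^{-3/2}$. Put $\ell=\lceil N\sigma^{2/3}\rceil$. On words of length $2\ell$, exchange $uv$ and $vu$ whenever (I) holds.

Otherwise, take $k\geq1$ with $N^{-k-3/2}\leq\sigma<N^{-k-1/2}$, and put $\ell=\lceil\sigma N^{k+3/2}\rceil$. Note that $k\leq K_0+1$.

Case 2: $\ell\leq N/M^2$. On words of length $2\ell+2^{k+1}$, exchange the initial segments $u_kmv_k$ and $v_kmu_k$ whenever the letters after the first $2^k$ satisfy (II), with $m$ the segment described there.

Case 3: $\ell>N/M^2$. On words of length $2^k$, exchange $u_k$ and $v_k$.

In each case the fraction of words that move is bounded below. By Lemma~\ref{Lemma:Swaps}, their displacements have the following form, where $J_*$ is $J_1$, $J_{k+1}$ or $J_k$, respectively.
\begin{itemize}
\item In Cases 1 and 2 it is $a(J_*+O(1/M))$, where $a$ depends on the word and $c\sigma\leq|a|\leq C\sigma$.
\item In Case 3 it is $\pm a(J_*+O(h))$, where $a$ is fixed and $c\sigma\leq|a|\leq CM^2\sigma$.
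\end{itemize}

Let $M'=M$ in Cases 1 and 2, and $M'=M^7$ in Case 3. In $w\in\mc W_n$, mark windows of the chosen length starting at the times $t_j=\lfloor jn/M'\rfloor/N$, for $0\leq j<M'$. They are disjoint and lie in the first half of the word. Applying the involution in any set of windows defines an action of $(\mathbb Z/2)^{M'}$ on $\mc W_n$.

Call $w$ \emph{good} if it satisfies the conclusions of Lemma~\ref{Lemma:Spread} for $J_*$, and at least $c\sqrt M$ out of any $\lceil\sqrt M\rceil$ consecutive windows are moved by the involution. For small $c$, the other words have probability $O(\Lambda^{-K})$, by that lemma and the Chernoff bound. So it is enough to estimate the average of $e^{i\xi(X_n)}$ over the orbit of a good word $w$.

\emph{Linearization.} Let $\Delta_j$ be the displacement of the $j$'th window of $w$, and put $y_j=\delta_hR_{t_j}\Delta_j$ and $x=\log(F(w)e^{-H})$. The word $w^s$ corresponding to $s\in\{0,1\}^{M'}$ still has small height, and
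\[
F(w^s)e^{-H}=e^{s_0y_0}e^{s_1y_1}\cdots e^{s_{M'-1}y_{M'-1}}\,e^x.
\]
For $\rho=P^2h$ we have $|x|_\rho\leq C/P$ and $\sum|y_j|_\rho\leq CM^9P^{C_1}\sigma\leq\Lambda^{-3/4}$. By \eqref{Eq:Norms}, the Baker--Campbell--Hausdorff series converges in this norm with uniform bounds. Hence
\[
\xi(X_n(w^s))=\xi(X_n(w))+\sum_js_j\phi_j+\sum_{l\geq2}G_l(s).
\]
Here $G_l$ is a polynomial of degree $l$, bounded on $\{0,1\}^{M'}$ by $\Lambda P^{2r}(C\Lambda^{-3/4})^l\leq\Lambda^{-l/5}$, and
\[
\phi_j=\eta(R_{t_j}\Delta_j),\qquad \eta=\xi\circ\delta_h^{-1}\frac{\ad_x}{e^{\ad_x}-1}\delta_h,\qquad \Lambda P^{-C}\leq|\eta|\leq\Lambda P^C.
\]
Up to $O(\Lambda^{-K})$, the function $\exp(i\sum G_l)$ is a polynomial in $s$ of degree at most some $l_0=l_0(K)$. Expand it in products of the signs $(-1)^{s_j}$. There are at most $(M'+1)^{l_0}$ terms, each with a bounded coefficient and involving at most $l_0$ variables. Averaging over any other variable contributes a factor of modulus $|\cos(\phi_j/2)|$. So the modulus of the orbit average is at most
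\begin{equation}
\label{Eq:Orbit}
C(M'+1)^{l_0}\exp\Bigl(-\frac12\sum_j\sin^2\frac{\phi_j}2\Bigr)+O(\Lambda^{-K}).
\end{equation}

\emph{The phases.} In Cases 1 and 2, Lemma~\ref{Lemma:Spread} gives an interval of length $P^{-C}$ in $[0,1/2]$ on which $|\eta(R_tJ_*)|\geq\Lambda P^{-C}$. At least $c\sqrt M$ moved windows start in it. For each of them,
\[
M^{-1/10}P^{-C}\leq|\phi_j|\leq M^{-1/10}P^C\leq1.
\]

In Case 3, the continuous function $\psi(t)=a\,\eta(R_tJ_*)$ has oscillation at least $4\theta$ on $[0,1/2]$, where $\theta=M^{-1/10}P^{-C}$. So at some time its distance from $2\pi\mathbb Z$ is at least $2\theta$. Its H\"older constant is at most $M^2P^C\theta$, so the distance remains at least $\theta$ on an interval of length $M^{-6}P^{-C}$. At least $c\sqrt M$ moved windows start in this interval. For them, $\phi_j$ differs from $\pm\psi(t_j)$ by $O(M^2P^Ch)=o(\theta)$.

In all cases $\sum\sin^2(\phi_j/2)\geq cM^{1/4}$, and \eqref{Eq:Orbit} is $O(\Lambda^{-K})$.
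\end{proof}

\section{Commutator estimates.}
\label{Sec:High}

Long Thue--Morse words do not occur in a typical word, so much higher frequencies need another argument. We will use the fact that a function which is almost invariant under a few short swaps is almost invariant under their iterated commutators. In this section $[\fd,\fd]=\fd$.

To keep track of the letter counts, we work in $\Gamma=GL_d(\mathbb C)\times\mathbb Z$ and put $\widetilde F(u)=(F(u),S(u))$. A matrix $g$ is identified with $(g,0)$. The \emph{generators} are
\[
g_k=\widetilde F(v_k)^{-1}\widetilde F(u_k),\qquad 0\leq k<k_1=\dim\fs_1+1,
\]
and their inverses. Set $J_0=V$ and $a_0=2$. By Lemma~\ref{Lemma:Swaps}(b), or directly for $k=0$, the matrix part of $g_k$ is $\exp\bigl(a_kN^{-k-1}(J_k+o(1))\bigr)$, with the exponent in $\mathbb RV+\fd$.

\begin{Lemma}
\label{Lemma:SK}
Let $\alpha>3$ and $0<\eps<1/2$. There is an integer $K_1$ such that the following holds for large $N$. For every $y\in\fd$ with $|y|\leq N^{-K_1}$ and every real $t\geq1$, some product of at most $N^{2\eps}t^\alpha$ generators equals $e^ye^{y'}$, with $y'\in\fd$ and $|y'|\leq N^{-t}$.
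\end{Lemma}

\begin{proof}
Denote the number of generators needed by $L(t)$. Recall that for small $y_1,\ldots,y_q$, the logarithm of an iterated group commutator of the $e^{y_i}$ equals the corresponding Lie bracket, up to $O(\max|y_i|\prod|y_i|)$.

We first treat bounded $t$. The matrices $J_k$, $0\leq k<k_1$, span an $\ad_H$-invariant space containing $V$ and $J$, and so generate the Lie algebra $\mathbb RV+\fd$. Since $[\fd,\fd]=\fd$, their nested brackets $[J_{i_1},[J_{i_2},\ldots]]$ with at least $q$ entries span $\fd$, for each $q\geq2$.

Give $J_k$ the weight $k+1$, and let $m>k_1$. Any nested bracket of weight at least $m$ is obtained by applying operators $\ad_{J_k}$ to one with weight in $[m,m+k_1)$. The span produced by such applications stops growing after $\nu$ steps. Therefore $\fd$ has a basis of nested brackets with weights in $[m,m+C_2]$, where $C_2=(\nu+1)k_1$. Take $K_1\geq(C_2+1)k_1/\eps$.

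Let $m>K_1$ and $N^{-m}\leq\theta\leq N^{1-m}$. For a bracket $e$ in this basis, with weight $\mu$ and $q\geq m/k_1$ entries, put $a=\lfloor(\theta N^\mu)^{1/q}\rfloor$. Then $1\leq a\leq N^\eps$. The corresponding commutator of the powers $g_k^a$ has length $O(N^\eps)$. Its logarithm lies in $\fd$ and equals $\theta(be+o(1))$, with $|b|$ bounded above and below by positive constants depending on $m$.

Fix $K_2$, and let $y'\in\fd$ satisfy $N^{-K_2}\leq|y'|\leq N^{-K_1}$. Take $\theta$ to be a small constant multiple of $|y'|$, and round the coordinates of $-y'$ in the basis $\{\theta be\}$ to integers. This gives a product $g$ of $O(N^\eps)$ generators with $|\log(e^{y'}g)|\leq|y'|/2$. Starting with $y'=-y$ and repeating $O(\ln N)$ times, we get $L(K_2)\leq N^{2\eps}$ for large $N$.

For the recursion, let $q\geq 4$ be a power of $2$ so large that $\nu q^2(2/q)^\alpha\leq\alpha/(2q)$. Every term of the derived series of $\fd$ equals $\fd$. So $\fd$ has a basis $e_1,\ldots,e_\nu$, in which each $e_i$ is a bracket of $q$ elements of $\fd$ arranged in a complete binary tree. The corresponding group commutator has $q^2$ factors.

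Let $t\geq2qK_1$, and suppose the remainder satisfies $|y'|\leq\theta=N^{-t}$. Write $-y'=\sum c_ie_i$. Each $c_ie_i$ is a bracket of $q$ elements of size $O(\theta^{1/q})$, which is less than $N^{-K_1}$. Approximate their exponentials to within $\theta^{2/q}$, form the $\nu$ commutators, and multiply by them. The new remainder is $O(\theta^{1+1/q})$, and so
\[
L\bigl((1+\tfrac1{2q})t\bigr)\leq L(t)+\nu q^2L(2t/q).
\]
With $K_2=4qK_1$, induction and the choice of $q$ give $L(t)\leq N^{2\eps}t^\alpha$.
\end{proof}

\begin{Prop}
\label{Prop:High}
Suppose $[\fd,\fd]=\fd$, and let $0<\gamma<1/7$. There is a $K_0$ such that for every $K$,
\[
\bigl|\Ex\,e^{i\xi(X_n)}\bigr|\leq C|\xi|^{-K}\qquad\text{whenever }N^{K_0}\leq|\xi|\leq\exp(n^\gamma).
\]
\end{Prop}

\begin{proof}
Choose $\alpha>3$ and $\eps>0$ with $1-4\eps-2\alpha\gamma>\gamma$, and put $K_0=2K_1$. Extend $\zeta=\xi\circ\delta_h^{-1}$ by zero on the orthogonal complement of $\fd$, and let $\Lambda=|\zeta|$. Then $|\xi|\leq\Lambda\leq N^{r/2}|\xi|$.

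Let $0\leq\chi\leq1$ be a smooth function on $GL_d(\mathbb C)$, equal to $1$ near $e^H$ and supported in a small fixed neighborhood of it. Define $f_0$ on $\Gamma$ by
\[
f_0(g,0)=\chi(g)\,e^{i\zeta(\log(ge^{-H}))},\qquad f_0(g,m)=0\ \text{ for }m\neq0.
\]
Let $\pi$ be the right regular representation on $L^2(\Gamma)$, and put
\[
f_j=2^{-j}\bigl(\pi(\widetilde F(A))+\pi(\widetilde F(B))\bigr)^jf_0.
\]
By \eqref{Eq:Height} and Lemma~\ref{Lemma:Log},
\begin{equation}
\label{Eq:Value}
\Ex\,e^{i\xi(X_n)}=2^N\binom Nn^{-1}f_N(I)+O(e^{-cn}).
\end{equation}

For $j\leq N$, the function $f_j$ is an average of translates $\pi(\widetilde F(u))f_0$. The operators $\Ad(F(u))^{\pm1}$ are uniformly bounded and preserve $\fd$. This has two consequences. First, for small $y\in\fd$,
\begin{equation}
\label{Eq:Lip}
\norm{\pi(e^y)f_j-f_j}_2\leq C\Lambda|y|.
\end{equation}
Second, let $\varphi$ be a smooth probability density supported in the unit ball of $\fd$. Then for every $K$,
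\begin{equation}
\label{Eq:Osc}
\Bigl\|\int\pi\bigl(e^{y/\sqrt\Lambda}\bigr)f_j\,\varphi(y)\,dy\Bigr\|_2\leq C\Lambda^{-K}.
\end{equation}
To see this, treat each translate separately, and move $F(u)$ past the exponential. We obtain an oscillatory integral with phase
\[
y\mapsto\zeta\Bigl(\log\bigl(g\,e^{\Ad(F(u))^{-1}y/\sqrt\Lambda}\,e^{-H}\bigr)\Bigr),
\]
where $g$ is in a small fixed neighborhood of $e^H$. The gradient of the phase has size at least $c\sqrt\Lambda$, all its derivatives are $O(\sqrt\Lambda)$, and the amplitude has bounded derivatives. Repeated integration by parts gives \eqref{Eq:Osc}.

Let $\ell=2^{k_1}$. The quantity $\mc E_j=\norm{f_j}_2^2-\norm{f_{j+\ell}}_2^2$ is half the average of
\[
\norm{\pi(\widetilde F(u))f_j-\pi(\widetilde F(v))f_j}_2^2
\]
over all pairs of words of length $\ell$. Padding $u_k$ and $v_k$ with a common prefix, we get $\norm{\pi(g_k)f_j-f_j}_2\leq C\sqrt{\mc E_j}$.

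By Lemma~\ref{Lemma:SK}, each $e^{y/\sqrt\Lambda}$ in \eqref{Eq:Osc} is approximated to within $\Lambda^{-K-1}$ by a product of at most $L=CN^{2\eps+\alpha\gamma}$ generators. The triangle inequality, with \eqref{Eq:Lip} and \eqref{Eq:Osc}, yields
\[
\norm{f_j}_2\leq CL\sqrt{\mc E_j}+C\Lambda^{-K}.
\]
So either $\norm{f_j}_2\leq2C\Lambda^{-K}$, or $\norm{f_{j+\ell}}_2^2\leq(1-cL^{-2})\norm{f_j}_2^2$. These norms do not increase with $j$, and $N/L^2$ grows faster than $n^\gamma$. Therefore $\norm{f_N}_2=O(\Lambda^{-K})$.

Finally, $|f_N|\leq1$, and $f_N$ is Lipschitz near $I$ with constant $C\Lambda$. Hence
\[
|f_N(I)|^{2+2d^2}\leq C\Lambda^{2d^2}\norm{f_N}_2^2.
\]
Since $K$ is arbitrary and $2^N\binom Nn^{-1}=O(\sqrt N)$, the result follows from \eqref{Eq:Value}.
\end{proof}

\section{The local limit theorem.}

\begin{proof}[Proof of Theorem~\ref{Thm:LLT}]
By Propositions~\ref{Prop:CLT} and \ref{Prop:Low}, the Fourier transform of the limit law decays faster than any power. So this law has a smooth bounded density $p$.

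Under (a) or (b), Propositions~\ref{Prop:Low} and \ref{Prop:High} (the latter with a slightly larger $\gamma$) give
\[
\bigl|\Ex\,e^{i\xi(X_n)}\bigr|\leq C(1+|\xi|)^{-\nu-1}\qquad\text{for }|\xi|\leq\eps_n^{-4}.
\]
Let $X_n'=X_n+\eps_n^2Z$, where $Z$ is independent of $X_n$ and has a smooth density $\varphi$ supported in the unit ball. The integral of $|\widehat\varphi(\eps_n^2\xi)|$ over $|\xi|>\eps_n^{-4}$ tends to zero. By Fourier inversion and dominated convergence, the density of $X_n'$ converges uniformly to $p$.

Let $\Omega_\pm$ be the dilates of $\Omega$ by the factors $1\pm\eps_n$ about the center of the given ball. By convexity,
\[
\Pb(X_n'\in\Omega_-)\leq\Pb(X_n\in\Omega)\leq\Pb(X_n'\in\Omega_+).
\]
Since $\vol(\Omega_+\setminus\Omega_-)=O(\eps_n)\vol\Omega$, this proves \eqref{Eq:LLT}.

For small $x\in\fd$, the set where $\norm{(e^x-I)e^H}\leq\eps_n$ lies between two sets of the form $\{\norm{xe^H}\leq(1+o(1))\eps_n\}$. Their images under $\delta_h^{-1}$ are convex, have volume $(\kappa+o(1))N^{Q/2}\eps_n^\nu$, and shrink to the origin if $\eps_n=o(n^{-r/2})$. Words of height greater than $\beta_0$ are negligible by \eqref{Eq:Height}. This gives \eqref{Eq:Count}.
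\end{proof}

Call $b\in C_0[0,T]$ \emph{regular} if the differential of $\Phi_T$ at $b$ is onto. We need the easy half of a criterion of Ben Arous and L\'eandre \cite{BAL}.

\begin{Lemma}
\label{Lemma:Positive}
In the setting of Theorem~\ref{Thm:LLT}, if $\Phi_1$ has a regular zero $b$, then $p(0)>0$.
\end{Lemma}

\begin{proof}
Choose $e_1,\ldots,e_\nu\in C_c^\infty(0,1)$, with orthonormal derivatives, on whose span the differential at $b$ is invertible. Write $\mathbf b=\sum Z_je_j+\mathbf b^\perp$, where $Z_j=-\int\mathbf b\,e_j''$. The $Z_j$ are standard Gaussian variables, independent of each other and of $\mathbf b^\perp$.

The bridge has full support in $C_0[0,1]$. So with positive probability $\mathbf b^\perp$ is uniformly close to the corresponding component of $b$. For all such $\mathbf b^\perp$, the inverse function theorem shows that the conditional law of $\Phi_1(\mathbf b)$ dominates a fixed positive multiple of Lebesgue measure on a fixed neighborhood of $0$.
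\end{proof}

\section{The best ordering.}

We now prove Theorem~\ref{Thm:Threshold}. It is convenient to move $T$ from the matrices to the time interval. So in this section
\[
H=-i(H_1+H_2),\qquad V=-i(H_1-H_2),
\]
and the path of a word has $N$ steps of slope $\pm1$ on $[0,T]$. This corresponds to replacing $U(t)$ by $TU(t/T)$. It does not change the spaces $\fs_k$, and it turns $\Phi_1$ into $\Phi_T$. The error of a word is comparable to $|z(T)-I|$. Integrating over each step, we see that the path of every word satisfies
\begin{equation}
\label{Eq:Zigzag}
\norm U_2^2\geq\frac{T^3}{12N^2}.
\end{equation}

\begin{Defn}
$T_*$ is the infimum of those $T$ for which $\Phi_T$ has a regular zero.
\end{Defn}

By \eqref{Eq:Phi}, concatenation of paths satisfies
\begin{equation}
\label{Eq:Concat}
\Phi_{T+T'}(b*\tilde b)=\Phi_T(b)\cdot e^{TD_0}\Phi_{T'}(\tilde b)
\end{equation}
in $\mc N$. A concatenation is regular if either piece is. Taking $\tilde b=0$, we see that $\Phi_T$ has a regular zero for every $T>T_*$.

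\begin{Prop}
\label{Prop:Finite}
$T_*<\infty$.
\end{Prop}

\begin{proof}
Let $\mc R\subset\mc N$ be the set of values $\Phi_T(b)$, over all $T$ and all regular $b$. It is open. We will show that $\mc R=\mc N$.

Up to translation in $\mc N$, the range of the differential at $b$ is the span of the vectors $R_tJ$ for $t\leq T$, where now $R_t=\Ad(z_0(t))e^{tD_0}e^{b(t)E_0}$. Choose $T$ and $b$ for which this span has maximal dimension, and let $\eta$ annihilate it. Appending another path does not enlarge the span. By \eqref{Eq:Factor} in the limit $h\to0$, a linear piece of slope $a$ and duration $t$ multiplies $R$ by $e^{t(D_0+aE_0)}$. So
\[
\eta\bigl(R_T\,e^{t_1(D_0+c_1E_0)}\cdots e^{t_j(D_0+c_jE_0)}J\bigr)=0
\]
for all $t_i\geq0$ and all real $c_i$. Differentiating and using \eqref{Eq:Span}, we get $\eta=0$. Thus $\mc R$ is not empty.

By \eqref{Eq:Concat}, $\mc R$ is invariant under $e^{tD_0}$ for $t\geq0$, and each $x\in\mc R$ is attained at all large times. Since $D_0$ is skew-adjoint, for $y\in\mc R$ there are arbitrarily large $T$ with $e^{-TD_0}y\in\mc R$. Hence $xy\in\mc R$, and $\mc R$ is a semigroup.

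The rest is a standard argument for nilpotent groups; compare \cite{HHL}. A non-empty open subsemigroup of a vector space is either the whole space or contained in a half-space through $0$. Indeed, if $0$ is in its convex hull, then by openness $0$ is a positive rational combination of its elements, and so belongs to it.

On the abelianization of $\mc N$, the operators $D_0$ and $E_0$ commute, because $[E_0,D_0]=[J,\cdot\,]_0$. They generate this space from $J$, which is in the range of $D_0$. So $D_0$ is invertible there. If a non-zero functional $\eta$ on the abelianization were non-negative on $\mc R$, then for $x\in\mc R$ the trigonometric polynomial $\eta(e^{tD_0}x)$ would be positive for $t\geq0$ and have mean zero. This is impossible, so $\mc R$ maps onto the abelianization.

Let $\mc N_j$ be the lower central series, and suppose $\mc R$ maps onto $\mc N/\mc N_j$ for some $j\geq2$. Work modulo $\mc N_{j+1}$. For $x\in\mc N$ and $y\in\mc N_{j-1}$, choose $x_\pm,y_\pm\in\mc R$ equal to $x^{\pm1},y^{\pm1}$ modulo $\mc N_j$. Then for some $\zeta\in\mc N_j$ and all $k\geq1$,
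\[
x_+^ky_+^kx_-^ky_-^k=(xyx^{-1}y^{-1})^{k^2}\zeta^k\in\mc R\cap\mc N_j.
\]
A functional which is non-negative on $\mc R\cap\mc N_j$ is therefore non-negative on all these commutators. Replacing $x$ by $x^{-1}$ shows that it is zero. So $\mc R$ maps onto $\mc N/\mc N_{j+1}$, and induction completes the proof.
\end{proof}

For the lower bounds, put $J(t)=e^{t\ad_H}J$. For small $\norm U_\infty$, equation \eqref{Eq:x} gives
\begin{equation}
\label{Eq:Magnus}
\log z(T)=\Psi_1(U)+\Psi_2(U)+O\bigl(\norm U_\infty\norm U_2^2\bigr),
\end{equation}
where $\Psi_1(b)=\int_0^Tb(t)J(t)\,dt$ and
\[
\Psi_2(b)=\frac12\int_0^Tb(t)^2e^{t\ad_H}[V,J]\,dt+\frac12\iint_{s<t}b(s)b(t)[J(s),J(t)]\,ds\,dt.
\]
Let $\Pi$ be the orthogonal projection onto the matrices commuting with $H$. Then $\Pi\Psi_1=0$. Also, $\Pi\Psi_2(b)$ is the sum of $\norm b_2^2\,\Theta$ and a quadratic map which is weakly continuous on bounded subsets of $L^2$. Here
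\[
\Theta=\tfrac12\Pi[V,J],\qquad \ip H\Theta=-\tfrac12|J|^2<0.
\]

\begin{Defn}
A \emph{null sequence} on $[0,T]$ is a sequence $b_j\in C_0[0,T]$ with $\norm{b_j}_2=1$, $\Psi_1(b_j)\to0$ and $\Pi\Psi_2(b_j)\to0$.
\end{Defn}

Any weak limit point $b$ of a null sequence satisfies
\begin{equation}
\label{Eq:Null}
\Psi_1(b)=0,\qquad \Pi\Psi_2(b)+(1-\norm b_2^2)\Theta=0.
\end{equation}
In particular, $b\neq0$.

\begin{Lemma}
\label{Lemma:Null}
\
\begin{enumerate}
\item[(a)] If there is no null sequence on $[0,T]$, there is $c>0$ such that $|z(T)-I|\geq c\norm U_2^2$ for all $U\in C_0[0,T]$ with $\norm U_\infty\leq c$.
\item[(b)] There is no null sequence if $T<2\pi/\omega$.
\item[(c)] If the pair is non-resonant and there is a null sequence on $[0,T]$, then $T_*\leq T$.
\end{enumerate}
\end{Lemma}

\begin{proof}
If the conclusion of (a) fails, there are $U_j\neq0$ tending uniformly to zero with $\log z(T)=o(\norm{U_j}_2^2)$. By \eqref{Eq:Magnus} and its image under $\Pi$, the functions $U_j/\norm{U_j}_2$ form a null sequence.

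For the other parts, let $b_j$ be a null sequence converging weakly to $b$. Put $y(t)=\int_0^tb(s)J(s)\,ds$, so that $y(0)=y(T)=0$. Let $\bar y$ be the mean of $y$. Since $\norm{\ad_H}=\omega$, Wirtinger's inequality gives
\[
2\ip H{\Psi_2(b)}=-\int_0^T|y'|^2+\int_0^T\ip{[H,y-\bar y]}{y'}\leq-\Bigl(1-\frac{\omega T}{2\pi}\Bigr)|J|^2\norm b_2^2.
\]
For $T<2\pi/\omega$ this contradicts \eqref{Eq:Null}, which proves (b).

For (c), diagonalize $H$. The $d^2-d$ non-zero eigenvalues of $\ad_H$ are distinct, and $J$ has a non-zero component for each. So $\fm_1$ consists of all skew-Hermitian matrices with zero diagonal. Their brackets fill out $\mathfrak{su}(d)$, so $\fm_2$ consists of the diagonal ones with trace zero. Thus $\Phi_T=\Psi_1+\Pi\Psi_2$, and this map is defined on all of $L^2$.

Let $T'>T$, and extend $b$ and $b_j$ by zero. We claim that the differential of $\Phi_{T'}$ at $b$ is onto. If $x_1+x_2\in\fm_1\oplus\fm_2$ is orthogonal to its range, then for almost every $t\leq T'$,
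\[
\ip{x_1}{J(t)}+2\ip{x_2}\Theta b(t)+\ip{x_2}{[y(t),J(t)]}=0.
\]
For $t>T$ both $b$ and $y$ vanish. By analyticity $x_1\perp\fs_1$, so $x_1=0$. Since $x_2$ commutes with $H$, the remaining equation reads
\[
2\ip{x_2}\Theta b(t)+\int_0^tk(t-s)b(s)\,ds=0,\qquad k(t)=\ip{[x_2,J]}{J(t)},
\]
and holds for almost every $t>0$. As $b\neq0$, the Laplace transform of $k$ is constant, and so $k=0$. Then $[x_2,J]$ both lies in $\fs_1$ and is orthogonal to it. All off-diagonal entries of $J$ are non-zero, so $x_2$ is a scalar with trace zero. The claim follows.

Choose a $\nu$-dimensional subspace of $C_0[0,T']$ on which this differential is invertible. On this subspace, the quadratic polynomials $e\mapsto\Phi_{T'}(b_j+e)$ converge to
\[
e\mapsto\Phi_{T'}(b+e)+(1-\norm b_2^2)\Theta.
\]
By \eqref{Eq:Null}, the limit has a non-degenerate zero at $e=0$. So for large $j$, the map $\Phi_{T'}$ has a regular zero of the form $b_j+e$. Hence $T_*\leq T'$.
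\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Threshold}]
The upper bound in (a) is attained by repeating $ABBA$, with a final $AB$ if $n$ is odd. If the lower bound fails, there are words for which $n^2|z(T)-I|\to0$. Along a subsequence, their paths converge uniformly to some $U\in C_0[0,T]$ for which $z(T)=I$. We show that $U=0$. This will contradict \eqref{Eq:Zigzag} and Lemma~\ref{Lemma:Null}(a),(b).

Subtracting a scalar, assume that $\tr H=0$. The eigenvalues of $TH$ are $i\theta_j$, where $|\theta_j-\theta|<\pi$ for some $\theta$. In particular, $TH$ is a function of $e^{TH}$. Any other logarithm of $e^{TH}$ in $\mathfrak{su}(d)$ therefore commutes with it, and has eigenvalues $i(\theta_j+2\pi k_j)$ for integers $k_j$ which sum to zero and do not all vanish. Its squared norm exceeds $|TH|^2$ by
\[
4\pi\sum_j\bigl(k_j(\theta_j-\theta)+\pi k_j^2\bigr)>0.
\]
So $e^{tH}$ is the unique shortest geodesic from $I$ to $e^{TH}$ in $SU(d)$.

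The curve $z(t)e^{tH}$ has the same endpoints. Its logarithmic derivative is $e^{U(t)\ad_V}H$, so it also has the same speed. The two curves must coincide, and so $e^{U(t)\ad_V}H=H$ for all $t$. Since $J\neq0$, this excludes all small non-zero values of $U(t)$. By continuity $U=0$, which proves (a).

For $T>T_*$ we have $p(0)>0$ by Lemma~\ref{Lemma:Positive}. By \eqref{Eq:Count}, the words with error at most $\exp(-n^\gamma)$ have probability at least $\exp(-\nu n^\gamma)$ for large $n$. By \eqref{Eq:Height}, the words of height greater than $n^{-1/3}$ have much smaller probability. This proves (b). Comparing (a) and (b) gives $T_*\geq2\pi/\omega$, and $T_*$ is finite by Proposition~\ref{Prop:Finite}.

Part (c) follows from \eqref{Eq:Zigzag} and Lemma~\ref{Lemma:Null}(a),(c).

For (d), note that every non-commuting $2\times2$ pair is non-resonant. At $T=2\pi/\omega$ the matrix $e^{TH}$ is a scalar. So for constant $U$,
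\[
z(T)=e^{UV}e^{TH}e^{-UV}e^{-TH}=I.
\]
By \eqref{Eq:Magnus}, $\Psi_1$ and $\Psi_2$ vanish on constants. Approximating the constant $T^{-1/2}$ in $L^2$ produces a null sequence. By Lemma~\ref{Lemma:Null}(c), $T_*\leq2\pi/\omega$.
\end{proof}

\begin{Remark}
We have not treated the time $T=T_*$. For $d\geq3$ and $2\pi/\omega\leq T<T_*$, we do not know whether words of large height can improve on $n^{-2}$. Nor do we expect the exponent $1/7$ to be optimal. Since there are fewer than $4^n$ words, \eqref{Eq:LLT} must fail at the scale $4^{-n/\nu}$. It would be interesting to know whether it holds down to $e^{-cn}$ for some $c>0$ when $H$ is diagonalizable and $[\fd,\fd]=\fd$.
\end{Remark}

\end{document}
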